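\documentclass[11pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bC}{\mathbf{C}}\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bK}{\mathbf{K}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
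\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\be}{\mathbf{e}}\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}\newcommand{\bq}{\mathbf{q}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\bDel}{\boldsymbol{\Delta}}\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}\newcommand{\bOm}{\boldsymbol{\Omega}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cF}{\mathcal{F}}\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}\newcommand{\cM}{\mathcal{M}}\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\minmod}{minmod}
\allowdisplaybreaks

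\title{Well-Posedness Forces Locality: The Exact Graph-Agnostic Threshold for Implicit Hypergraph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit graph and hypergraph neural networks replace a stack of layers by the solution of $\bZ=\phi(\bM\bZ\bW+\bX)$, in order to capture dependencies that no fixed depth can reach. Contractive weights give a unique solution but make influence decay exponentially with distance, which has prompted a search for weaker well-posedness conditions. In this work, we show that, up to an arbitrarily small rescaling of the weights, no condition that is independent of the hypergraph can remove the decay. We identify a computable threshold $\mu(\bW)$. For ReLU, $\tanh$ and similar activations, uniqueness fails on some hypergraph when $\mu(\bW)>1$. When $\mu(\bW)\le1-\eps$, the equilibrium is Lipschitz in the input, and influence decays exponentially on the length scale $O(d^3\kappa/\eps^2)$, where $d$ is the width and $\kappa=\max\{1,\|\bW\|\}$. Moreover, one explicit network of width $O(d)$ and depth $\mathrm{poly}(d,\kappa,1/\eps)\log(e/\xi)$ reproduces the equilibrium to relative error $\xi$. All bounds are uniform over all hypergraphs and inputs. They assume neither contraction nor monotonicity, and they cover models for which every damped fixed-point iteration is unstable. The same results hold on graphs and, with non-explicit constants, for multilayer updates.
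\end{abstract}

\section{Introduction}

Graph and hypergraph neural networks learn from relational data by passing messages between neighbors~\citep{kipf2017,feng2019}. A network with $T$ layers sees only $T$ hops. Implicit models were proposed to remove this limit. They define the node representations by a fixed-point equation, so that every node may affect every other node~\citep{scarselli2009,gu2020}.

Such a model is meaningful only if the equation has a unique solution. \citet{li2025} introduced the Implicit Hypergraph Neural Network (IHGNN) and pointed out that, with a normalized propagation operator, uniqueness can be guaranteed by a \emph{graph-agnostic} condition. Their condition $\lambda_{\max}(|\bW|)<1$ involves only the weights and works on all hypergraphs at once. A guarantee of this kind is what one needs when a trained model is applied to new data.

However, this condition makes the layer a contraction, and a contraction is well approximated by a bounded number of its iterates. The natural response is to weaken the condition, as \citet{baker2023} did on graphs in order to improve long-range learning. This raises a question about the whole approach. \emph{What is the weakest graph-agnostic well-posedness condition, and does it allow dependencies of unbounded range?} The analysis of a particular sufficient condition cannot settle this, because its decay estimates come from a contraction factor or a monotonicity constant. Uniqueness alone supplies neither. It says that each of infinitely many finite systems is nonsingular, and their condition numbers might grow exponentially with the number of nodes.

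We prove that this growth does not occur. If a model responds very strongly to some input on some hypergraph, then we can attach a few weakly coupled hub nodes that feed the response back as the input. This yields another hypergraph on which slightly larger weights have two equilibria.

Our contributions are the following.
\begin{itemize}
\item \textbf{Exact Threshold:} We identify the quantity $\mu(\bW)$ that separates well-posedness on all hypergraphs from ill-posedness. The equilibrium map is uniformly Lipschitz if and only if $\mu(\bW)<1$. The threshold is computable, and it admits strictly more weights than the contraction and monotonicity conditions.
\item \textbf{Locality and Depth from Uniqueness Alone:} If $\bW$ gives a unique equilibrium on every hypergraph, then the model with weights $(1-\eps)\bW$ has exponentially decaying influence and is approximated by an explicit network. The decay length and the depth are polynomial in $d$, $\|\bW\|$ and $1/\eps$, and do not depend on the hypergraph.
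\item \textbf{General Updates:} The same conclusions, with non-explicit constants, hold for layers with self-connections and hence for multilayer-perceptron updates.
\end{itemize}

\paragraph{Roadmap}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} states our results. Section~\ref{sec:examples} gives examples that show their scope and limits, and Section~\ref{sec:conclusion} concludes. The proofs of the theorems are in the appendix.

\section{Related Work}\label{sec:related}

\subsection{Implicit Graph and Hypergraph Models}

Perron--Frobenius conditions for well-posedness were developed by \citet{elghaoui2021}, and applied to graphs by \citet{gu2020} and to hypergraphs by \citet{li2025}. \citet{winston2020} replaced contraction by strong monotonicity, and \citet{revay2020} added diagonal weights. \citet{jafarpour2021} used non-Euclidean norms, and \citet{baker2023} brought monotone parameterizations to graphs. On the side of limitations, \citet{liu2022} bounded the effective range of contractive implicit graph models. \citet{bianchi2026} studied how truncating a contractive iteration shortens its range. These bounds start from a contraction factor, while ours start from uniqueness. \citet{bourgerie2026} obtain uniqueness for state-dependent propagation with nonnegative inputs, a setting that our results do not cover.

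\subsection{Unique Solvability and Uniform Stability}

For one fixed ReLU system, unique solvability for all inputs is the P-matrix property~\citep{samelson1958}. Our witnesses are the sign-reversed vectors of \citet{fiedler1962}. The associated error bounds~\citep{chen2006} depend on the matrix at hand and give no control as the hypergraph grows. The closest analogue of our main estimate is the theorem of \citet{berger1992}, by which the eigenvalues of all products from a bounded set of matrices determine the growth of their norms. There the interconnection is a directed chain. Here it is arbitrary and undirected, so every feedback link that we add also acts backwards. Controlling this reverse effect is the main difficulty.

We use several classical ideas, with full proofs in our setting. Exponential decay is derived from a resolvent bound as in \citet{combes1973}. The use of disjoint unions to find a diagonal scaling is modeled on robust control~\citep{shamma1994}. The explicit network is a descent along a least-norm generalized gradient, in the spirit of \citet{polyak1963} and \citet{goldstein1977}. We make no claim of novelty for that iteration; our contribution is that its rate is independent of the hypergraph. The extension to general updates uses the minimal face of a cone, as in \citet{borwein1981}.

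\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. For a matrix $\bA$, its $j$-th column is $\bA_j$, its entrywise absolute value is $|\bA|$, and its spectral and Frobenius norms are $\|\bA\|$ and $\|\bA\|_F$. Vector norms are Euclidean. We often use $\|\bA\|\le\||\bA|\|\le\|\bA\|_F$. The entrywise product is $\odot$. The order $\ge$ between matrices is entrywise, and $\succeq$ is the semidefinite order. A \emph{gate} is a matrix with entries in $[0,1]$. The columns of a feature matrix are called \emph{channels}.

\subsection{Hypergraphs and Graphs}

Following \citet{li2025}, a finite hypergraph is \emph{admissible} if its hyperedge weights $w_e$ are nonnegative and its degrees $\deg(v)=\sum_{e\ni v}w_e$ are positive. Its propagation operator is
\[
\bM=\bN\bN^\top,\qquad \bN_{v,e}=\begin{cases}\sqrt{w_e/(|e|\deg(v))},&v\in e,\\0,&\text{otherwise.}\end{cases}
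\]
For an undirected graph with nonnegative weights $w_{u,v}$ and positive degrees, the operator is $\bM_{u,v}=w_{u,v}/\sqrt{\deg(u)\deg(v)}$. Loops are allowed. In both cases $\bM$ is symmetric, nonnegative and similar to a stochastic matrix, so $\|\bM\|=1$. Distances are counted in hops, where $u$ and $v$ are adjacent if $\bM_{u,v}\ne0$.

We treat two settings in parallel. In the \emph{hypergraph setting}, $\cM$ is the set of operators of all admissible hypergraphs. In the \emph{graph setting}, it is the set of operators of all graphs. Statements hold in each setting unless we say otherwise.

\subsection{Implicit Hypergraph Neural Networks}

Given $\bM\in\cM$ of order $n$ and injected features $\bX\in\R^{n\times d}$, an \emph{equilibrium} is a solution of
\begin{equation}\label{eq:model}
\bZ=\phi(\cK(\bZ)+\bX),\qquad \cK(\bZ):=\bZ\bW_0+\bM\bZ\bW,
\end{equation}
where $\bW_0,\bW\in\R^{d\times d}$ are weight matrices. The case $\bW_0=0$ is the implicit layer of IHGNN and, in the graph setting, that of \citet{gu2020}. When only $\bW$ is mentioned, we mean $\bW_0=0$.

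An activation $\phi$ is \emph{slope-restricted} if it is nondecreasing and $1$-Lipschitz. It is \emph{full} if in addition $\inf\phi'=0$ and $\sup\phi'=1$ over its points of differentiability. ReLU, $\tanh$ and softplus are full.

\section{Well-Posedness Forces Locality}\label{sec:main}

We first define the threshold and show that uniqueness fails above it. We then describe all models below it, extend the result to general updates, and compare the threshold with known conditions.

\subsection{The Graph-Agnostic Threshold}

\begin{definition}[Universal well-posedness]
The weights are \emph{universally well-posed} for $\phi$ if \eqref{eq:model} has a unique solution $\bZ^*(\bX)$ for every $\bM\in\cM$ and every $\bX$.
\end{definition}

This is the conclusion of the well-posedness theorem of \citet{li2025}, and of any other graph-agnostic criterion.

\begin{definition}[Witness and threshold]
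For $\lambda>0$, a \emph{$\lambda$-witness} on $\bM$ is a matrix $\bDel\ne0$ with
\[
\bDel\odot\cK(\bDel)\ge\lambda\,\bDel\odot\bDel .
\]
The \emph{threshold} $\mu(\bW_0,\bW)$ is the supremum of all $\lambda$ for which some $\bM\in\cM$ has a $\lambda$-witness, and is $0$ if there is none. We write $\mu(\bW)=\mu(0,\bW)$.
\end{definition}

Note that $\mu(t\bW)=t\mu(\bW)$ for $t\ge0$. The following direction is the elementary one. It is proved in Appendix~\ref{app:ill}.

\begin{theorem}[Ill-posedness above the threshold]\label{thm:ill}
Let $\phi$ be full and $\mu(\bW_0,\bW)>1$. Then \eqref{eq:model} has two distinct equilibria for some input on some hypergraph with integer weights. In the graph setting, this happens on a simple graph.
\end{theorem}

\subsection{Stability, Locality and Depth Analysis}

Let $\minmod(a,b)=\max\{0,\min\{a,b\}\}+\min\{0,\max\{a,b\}\}$. This is the point closest to zero in the interval between $a$ and $b$, and it is computed by a ReLU network of constant size. Given $\bW^\dagger\in\R^{d\times d}$ and $h>0$, consider the explicit network with $\bU^{(0)}=\bX$ and
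\begin{equation}\label{eq:explicit}
\begin{aligned}
\bR^{(k)}&=\bU^{(k)}-\bM\phi(\bU^{(k)})\bW-\bX,\\
\bU^{(k+1)}&=\bU^{(k)}-h\minmod\big(\bR^{(k)},\,\bR^{(k)}-\bM\bR^{(k)}\bW^\dagger\big).
\end{aligned}
\end{equation}
It has width $O(d)$, and each step uses two rounds of message passing. Our main result is the following.

\begin{theorem}[Uniform bounds below the threshold]\label{thm:main}
Let $\eps\in(0,1)$ and $\mu(\bW)\le1-\eps$. Put
\[
\kappa=\max\{1,\|\bW\|\},\qquad \eta=\frac{\eps^2}{240\,d^3\kappa},\qquad L=\Big(\frac{9\kappa}{\eta}\Big)^{d},\qquad b=\frac{144\,d^2\kappa}{\eta^2}.
\]
Then $\bW$ is universally well-posed for every slope-restricted $\phi$. Moreover, there is a matrix $\bW^\dagger$, depending only on $\bW$ and $\eps$, such that the following hold for every such $\phi$, every $\bM\in\cM$ and all inputs $\bX,\bX'$.
\begin{enumerate}
\item[(i)] \textbf{Stability.} $\|\bZ^*(\bX)-\bZ^*(\bX')\|_F\le L\|\bX-\bX'\|_F$.
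\item[(ii)] \textbf{Locality.} Suppose that $\bX$ and $\bX'$ differ only on a set $S$ of nodes. Let $\Pi_r$ keep the rows of the nodes at distance at least $r$ from $S$. Then
\[
\|\Pi_r(\bZ^*(\bX)-\bZ^*(\bX'))\|_F\le L\,e^{-\eta r/5}\,\|\bX-\bX'\|_F .
\]
\item[(iii)] \textbf{Depth.} For $\xi\in(0,1)$ and every $T\ge2b^4\log(b^2L^d/\xi)$, the network \eqref{eq:explicit} with $h=b^{-2}$ satisfies
\[
\|\phi(\bU^{(T)})-\bZ^*(\bX)\|_F\le\xi\,\|\phi(\bX)\|_F .
\]
\end{enumerate}
\end{theorem}

The factor in (ii) is at most $\xi$ once $r\ge5\eta^{-1}\log(L/\xi)$. Both this range and the depth in (iii) are $\mathrm{poly}(d,\kappa,1/\eps)\log(e/\xi)$. They do not depend on the number of nodes, the degrees, the hyperedge sizes or the hyperedge weights. Combining the two theorems answers the question of the introduction.

\begin{corollary}[Well-posedness forces locality]\label{cor:main}
Let $\phi$ be full, and let $\bW$ be universally well-posed for $\phi$.
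\begin{enumerate}
\item[(a)] For every $\eps\in(0,1)$, Theorem~\ref{thm:main} applies to $(1-\eps)\bW$.
\item[(b)] Unless $\bW$ lies in the Lebesgue-null set $\{\mu=1\}$, Theorem~\ref{thm:main} applies to $\bW$ itself for some $\eps$.
\item[(c)] The maps $\bX\mapsto\bZ^*(\bX)$, for $\bM\in\cM$, have a common Lipschitz constant in Frobenius norm if and only if $\mu(\bW)<1$.
\end{enumerate}
\end{corollary}

The central estimate is proved in Appendix~\ref{app:stability}. The theorem and the corollary are deduced from it in Appendix~\ref{app:locality}.

\begin{remark}[Consequence for long-range tasks]
Take a cycle with $n$ nodes, and compare the unmarked input with the input in which half of the cycle is marked. For a fixed model with $\mu(\bW)<1$, part (ii) shows that the outputs on the quarter of the nodes farthest from the marks differ by $e^{-\Omega(n)}$. Hence the model cannot tell these nodes, with a fixed margin, whether their component contains a mark.
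\end{remark}

\subsection{Self-Connections and Multilayer Updates}

Suppose that each node is updated by a multilayer perceptron applied to its state, its aggregated message and its features. Treating every neuron as a channel puts the model in the form \eqref{eq:model} with $\bW_0\ne0$, as in \citet{elghaoui2021}. The input $\bX$ then acts as a node-dependent bias at every neuron.

\begin{theorem}[General updates]\label{thm:general}
Let $(\bW_0,\bW)$ be universally well-posed for some full activation, and let $0\le t<s<1$. Then $(s\bW_0,t\bW)$ is universally well-posed for every slope-restricted $\phi$. Moreover, there is a constant $C=C(\bW_0,\bW,s,t)$ such that this model satisfies (i) with factor $C$ and (ii) with factor $Ce^{-r/C}$. It also satisfies the error bound of (iii) for an explicit network of width $O(d)$ and depth at most $C\log(e/\xi)$, whose weights do not depend on $\bM$ or $\bX$.
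\end{theorem}

The proof is in Appendix~\ref{app:general}. It uses compactness and gives no explicit value of $C$.

\subsection{Computing the Threshold}

The diagonally weighted monotonicity condition of \citet{revay2020} can be written as $\sigma(\bW)<1$, where
\[
\sigma(\bW):=\inf\{\lambda>0:\ \bW\bLam+\bLam\bW^\top\preceq2\lambda\bLam\ \text{ for some positive diagonal }\bLam\}.
\]

\begin{theorem}[Computability and comparison]\label{thm:compute}
For rational $\bW$, the number $\mu(\bW)$ can be computed to any given accuracy. For all $\bW$, we have $\mu(\bW)\le\min\{\|\bW\|,\lambda_{\max}(|\bW|)\}$. In the hypergraph setting,
\[
\mu(\bW)\le\sigma(\bW)\le d\,\mu(\bW).
\]
\end{theorem}

The proof is in Appendix~\ref{app:compute}.

\begin{remark}[Comparison with prior work]
On hypergraphs, the region $\mu<1$ contains the region of \citet{li2025} and the monotone region. The former can be conservative by an unbounded factor, since $\mu(\bW)=\sigma(\bW)=0$ for every skew-symmetric $\bW$. The latter loses at most a factor of $d$, but it is not exact, as the next section shows.
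\end{remark}

\section{Examples}\label{sec:examples}

All examples are in the hypergraph setting.

\paragraph{Beyond Contraction and Monotonicity}
Consider the negative feedback cycle familiar from the secant criterion~\citep{arcak2006},
\[
\bW=\begin{bmatrix}0&2&0\\0&0&2\\-2&0&0\end{bmatrix},\qquad \tfrac12(\bW+\bW^\top)=\bI-\bq\bq^\top,\quad\bq=(1,-1,1)^\top .
\]
Its eigenvalues are $-2$ and $1\pm i\sqrt3$. We claim that $\mu(\bW)<1$. For row vectors $\bdel,\by\in\R^3$, let
\[
\psi(\bdel,\by)=\|\bdel-\by\|^2+\sum_j\big|\delta_j((\by\bW)_j-\delta_j)\big| .
\]
If $\psi=0$, then $\by=\bdel$, and each $\delta_j$ is either $0$ or $(\bdel\bW)_j$. If one coordinate is nonzero, then all are, so $\bdel=\bdel\bW$, which is impossible. By homogeneity, $\psi\ge c\|\bdel\|^2$ for some $c>0$.

Let $\bDel$ be a $\lambda$-witness on $\bM=\bN\bN^\top$ with $\lambda\le1$ and $\|\bDel\|_F=1$. Put $\bH=\bN^\top\bDel$ and $\bY=\bN\bH$. Then $\|\bDel-\bY\|_F^2\le1-\|\bH\|_F^2$. By the witness inequality, the entries of $|\bDel\odot(\bY\bW-\bDel)|$ sum to at most
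\[
\tr(\bH^\top\bH\bW)-\lambda+(1-\lambda)\le\|\bH\|_F^2+1-2\lambda .
\]
Summing $\psi$ over the nodes gives $c\le2-2\lambda$, which proves the claim.

Thus Theorem~\ref{thm:main} applies to $t\bW$ for some $t>1$. This matrix has an eigenvalue with real part $t$, so $\sigma(t\bW)>1$ and $\lambda_{\max}(|t\bW|)>1$. Even on a single node, at a ReLU equilibrium with all units active, the iteration $\bZ\leftarrow(1-h)\bZ+h\phi(t\bZ\bW+\bX)$ is unstable for every $h>0$.

\paragraph{The Margin Cannot Be Dropped}
Let $d=1$, $\bW=1$ and $\phi=\tanh$. An equilibrium always exists by Brouwer's theorem. It is unique because $|\tanh a-\tanh a'|<|a-a'|$ for $a\ne a'$. On a single node, $z=\tanh(z+x)$ gives $z\sim(3x)^{1/3}$ as $x\to0$, so the equilibrium is not Lipschitz.

\paragraph{All Three Parameters Matter}
Take ReLU at an input for which all units are active, so that small perturbations propagate linearly. On a long cycle with hyperedges of size two, an eigenvalue $\omega$ of $\bW$ gives a response that decays like $|\zeta|^r$, where $\zeta+\zeta^{-1}=4/\omega-2$ and $|\zeta|<1$. For $\bW=1-\eps$, the decay length is $\Theta(\eps^{-1/2})$. For a skew-symmetric $2\times2$ matrix of norm $\kappa$, we have $\mu=0$ and the decay length is $\Theta(\kappa^{1/2})$. Finally, $\kappa$ times the nilpotent shift has $\mu=0$, reaches $d-1$ hops, and has Lipschitz constant at least $\kappa^{d-1}$ on a single node. So the range must grow polynomially in each parameter, and $L$ must grow exponentially in $d$.

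\section{Conclusion and Future Work}\label{sec:conclusion}

We determined the threshold for graph-agnostic well-posedness of implicit graph and hypergraph networks. Every model below it is stable, exponentially local, and close to an explicit network whose depth is independent of the hypergraph. Within this architecture, weaker well-posedness conditions can therefore lengthen the range only through greater width, larger weights or a smaller margin.

Several questions remain. Our exponents are large and presumably far from optimal. The approximation is in Frobenius norm, and we do not bound the error at the worst node independently of $n$. We do not know whether a ReLU model with $\mu(\bW)=1$ can be universally well-posed, or whether $\sigma/\mu$ is bounded by an absolute constant. Our hypothesis concerns all hypergraphs and all injected inputs, so models that are well-posed only on restricted classes, and models with attention, need a separate analysis.

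\appendix

\section{Preliminaries}

Our constructions use real incidence weights of either sign. We first show that these can be simulated by ordinary hypergraphs.

\begin{definition}[Signed operators]
In the hypergraph setting, $\cS$ is the set of matrices $\bN\bN^\top$ with $\bN$ real and $\||\bN|\|\le1$. In the graph setting, $\cS$ is the set of real symmetric $\bM$ with $\||\bM|\|\le1$.
\end{definition}

The set $\cS$ contains $\cM$ and is closed under direct sums. Its members have spectral norm at most $1$. Witnesses on signed operators are defined as before.

\begin{lemma}[Realization]\label{lem:realize}
Suppose that some $\bM\in\cS$ has a $\lambda$-witness, and let $0<\lambda'<\lambda$. Then some hypergraph with integer weights (in the graph setting, some simple graph) has a $\lambda'$-witness. In particular, $\mu(\bW_0,\bW)\ge\lambda$.
\end{lemma}

\begin{proof}
Let $\bDel$ be the witness. Write $\bM=\bN\bN^\top$ in the hypergraph setting, and put $\bN=\bM$ in the graph setting. The inequalities for a $\lambda'$-witness are strict on the support of $\bDel$ and trivial elsewhere. They therefore survive small changes of $\bN$. So we may assume that $\bN$ is rational, that $\||\bN|\|<1$, and that $\bDel$ is a $\lambda'$-witness. In the graph setting we keep $\bN$ symmetric.

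By the Neumann series, the system $\bp=|\bN|\bq+\mathbf 1$, $\bq=|\bN|^\top\bp+\mathbf 1$ has a unique solution, which is positive and rational. Build a weighted bipartite graph as follows. The left vertices are $(i,\pm1)$ for each row $i$, and one extra vertex $\ast$. The right vertices are $(j,\pm1)$ for each column $j$, and one extra vertex $\ast'$. If $\bN_{i,j}\neq0$, join $(i,\tau)$ to $(j,\tau\sign\bN_{i,j})$ with weight $p_i|\bN_{i,j}|q_j$. Join $(i,\pm1)$ to $\ast'$ with weight $p_i$, and $(j,\pm1)$ to $\ast$ with weight $q_j$. Then $(i,\pm1)$ has degree $p_i^2$, and $(j,\pm1)$ has degree $q_j^2$.

Let $\widehat\bN$ be the normalized biadjacency matrix. Let $\bP$ have the row $\tau\be_i^\top$ at $(i,\tau)$ and a zero row at $\ast$. Define $\bQ$ in the same way on the right side. The contributions at $\ast$ and $\ast'$ cancel in pairs, so
\begin{equation}\label{eq:intertwine}
\widehat\bN\bQ=\bP\bN,\qquad \widehat\bN^\top\bP=\bQ\bN^\top .
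\end{equation}
Multiply all weights by a common integer so that they become integers, all at most $k$. Replace each vertex by $k$ copies, and each edge of weight $w$ by a simple $w$-regular bipartite graph between the two groups of copies. Copy the rows of $\bP$ and $\bQ$ accordingly. Degrees are preserved, so \eqref{eq:intertwine} holds for the resulting simple bipartite graph.

In the hypergraph setting, take the left vertices as nodes and the neighborhoods of the right vertices as hyperedges, weighted by multiplicity. The operator is $\widehat\bM=\widehat\bN\widehat\bN^\top$, and $\widehat\bM\bP=\bP\bM$. In the graph setting, take the bipartite graph itself and replace $\bP$ by $\bP$ stacked on $\bQ$. Since $\bN=\bM$ is symmetric, we again have $\widehat\bM\bP=\bP\bM$. Every row of $\bP$ is zero or a signed coordinate vector, and $\bP$ is injective. Hence $\bP\bDel$ is a $\lambda'$-witness on $\widehat\bM$.
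\end{proof}

\section{Ill-Posedness Analysis}\label{app:ill}

\begin{proof}[Proof of Theorem~\ref{thm:ill}]
By Lemma~\ref{lem:realize}, a hypergraph or graph of the required kind has a $\lambda$-witness $\bDel$ with $\lambda>1$. Then $\bDel=\bG^\circ\odot\cK(\bDel)$ for a gate $\bG^\circ$ with entries in $[0,1)$. Let $f(\bG)$ be the determinant of the linear map $\bZ\mapsto\bZ-\bG\odot\cK(\bZ)$. It is affine in each entry of $\bG$, with $f(0)=1$ and $f(\bG^\circ)=0$.

Suppose that $f\ge0$ on all gates. A nonnegative affine function on $[0,1]$ with an interior zero vanishes identically. So we could set the positive entries of $\bG^\circ$ to zero one at a time while keeping $f=0$, contradicting $f(0)=1$. Thus $f$ takes both signs on the cube of gates, and hence on its interior. It therefore vanishes at a gate $\bG$ with all entries in $(0,1)$. Choose a new $\bDel\ne0$ with $\bDel=\bG\odot\cK(\bDel)$.

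For each entry $g$ of $\bG$, there are points $a_\pm$ with $\phi'(a_-)<g<\phi'(a_+)$. For all sufficiently small $p\ne0$, the continuous function $a\mapsto(\phi(a+p)-\phi(a))/p$ then takes the value $g$. After scaling $\bDel$ down, we can thus choose $\bA$ entry by entry so that $\phi(\bA+\cK(\bDel))-\phi(\bA)=\bDel$. Put $\bZ=\phi(\bA)$ and $\bX=\bA-\cK(\bZ)$. Both $\bZ$ and $\bZ+\bDel$ are equilibria.
\end{proof}

\section{Stability Analysis}\label{app:stability}

In this section $\bW_0=0$, and $\kappa,\eta,L$ are given by the formulas in Theorem~\ref{thm:main}.

\subsection{From Approximate to Exact Witnesses}

The next lemma is the core of the paper. We add one hub node for each channel, and the hubs supply the missing part of the messages. They are in turn sustained by the original nodes. The coupling is chosen so that its reverse effect only multiplies the desired messages by a scalar.

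\begin{lemma}[Hub lemma]\label{lem:hub}
Let $\bW$ be arbitrary, let $\eps\in(0,1)$, and let $\bM\in\cS$ have order $n$. Suppose that $\bDel\ne0$ and $\bY$ satisfy
\begin{equation}\label{eq:approx}
\bDel\odot(\bY\bW)\ge\bDel\odot\bDel,\qquad \|(\bY-\bM\bDel)_j\|\le\eta\|\bDel_j\|\quad\text{for all }j\in[d].
\end{equation}
Then some operator in $\cS$ of order at most $n+d$ has a $\frac1{1+\eps}$-witness.
\end{lemma}

\begin{proof}
\emph{Step 1: Normalization.}
If $\bDel_j=0$, then $\bY_j=0$, and we delete channel $j$. A witness for a principal submatrix of $\bW$ extends by zeros to a witness for $\bW$. This step can only decrease $d$, and below we use only $\eta\le\eps^2/(240d^3\kappa)$.

For a positive diagonal $\bLam$, the substitution $(\bDel,\bY,\bW)\to(\bDel\bLam^{-1},\bY\bLam^{-1},\bLam\bW\bLam^{-1})$ preserves both \eqref{eq:approx} and the existence of witnesses. So we may assume that $\|\bDel_j\|=1$ for all $j$. The norm of $\bW$ may now be large. However, the products $\bW_{i,j}\bW_{j,i}$ are unchanged, so
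\begin{equation}\label{eq:pair}
\min\{|\bW_{i,j}|,|\bW_{j,i}|\}\le\kappa\quad\text{for all }i,j.
\end{equation}
Put $\bR=\bY-\bM\bDel$. Then $\|\bR\|_F^2\le d\eta^2$, the entries of $\bDel^\top\bR$ are at most $\eta$ in absolute value, and $(\bDel^\top\bY\bW)_{j,j}\ge1$.

\emph{Step 2: The target.}
Let $\alpha=\eps/(8d)$, $a=\sqrt\alpha$ and $c=1+2\alpha\le5/4$. Let $\bSig$ be a symmetric $\pm1$ matrix such that $\bSig_{i,j}$ has the sign of whichever of $\bW_{i,j},\bW_{j,i}$ is larger in absolute value, with ties broken arbitrarily. By \eqref{eq:pair}, $\bSig_{j,i}\bW_{i,j}\ge|\bW_{i,j}|-2\kappa$. The matrix $\bP=2\eta(2d\bI+\bSig)$ has its eigenvalues in $[2d\eta,6d\eta]$, and
\begin{equation}\label{eq:PW}
(\bP\bW)_{j,j}\ge2\eta\sum_i|\bW_{i,j}|-8d\kappa\eta .
\end{equation}
In Steps 3 and 4 we construct $\bM'$ with $\bM'/(1+\eps)\in\cS$ such that
\begin{equation}\label{eq:target}
\bDel':=\begin{bmatrix}\bDel\\a\bI\end{bmatrix}\quad\text{satisfies}\quad
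\bM'\bDel'=\begin{bmatrix}c\bY\\ \bS/a\end{bmatrix},\qquad \bS=\beta\,\bDel^\top\bY+\bP+\bF,
\end{equation}
where $\beta\ge2\alpha$ and all $|\bF_{i,j}|\le2\eta$.

This suffices. On the original nodes, the inequalities for a $1$-witness hold because $c\ge1$. Hub $j$ is nonzero only in channel $j$. There, by \eqref{eq:PW},
\[
a\cdot(\bS\bW/a)_{j,j}=(\bS\bW)_{j,j}\ge2\alpha-8d\kappa\eta\ge\alpha=a^2 .
\]
So $\bDel'$ is a $1$-witness on $\bM'$, and hence a $\frac1{1+\eps}$-witness on $\bM'/(1+\eps)$.

\emph{Step 3: The hypergraph setting.}
Write $\bM=\bN\bN^\top$ with $\||\bN|\|\le1$. Define
\[
\bH=\bN^\top\bDel,\quad \bV=\bP^{1/2},\quad \bC=c\bR\bV^{-1},\quad \bK=\frac{\bV-\bDel^\top\bC}{a},\quad
\bN'=\begin{bmatrix}\bN&\bC\\2a\bH^\top&\bK\end{bmatrix},
\]
and $\bM'=\bN'\bN'^\top$. Direct multiplication gives
\[
\bN'^\top\bDel'=\begin{bmatrix}c\bH\\\bV\end{bmatrix},\qquad
\bM'\bDel'=\begin{bmatrix}c\bM\bDel+c\bR\\(2\alpha c\,\bH^\top\bH+\bP-c\bDel^\top\bR)/a\end{bmatrix}.
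\]
Since $\bH^\top\bH=\bDel^\top\bY-\bDel^\top\bR$, this is \eqref{eq:target} with $\beta=2\alpha c$ and $\bF=-c^2\bDel^\top\bR$.

For the norm, we have $\|\bH\|_F^2\le d$ and $\|\bC\|_F^2\le c^2d\eta^2/(2d\eta)\le\eta$. Also
\[
\|\bK\|_F^2\le\frac2\alpha\big(\tr\bP+d\|\bC\|_F^2\big)\le\frac{14d^2\eta}{\alpha}.
\]
The squared spectral norm of a block matrix is at most the sum of the squared norms of its blocks. Therefore
\[
\||\bN'|\|^2\le1+4\alpha d+\eta+\frac{14d^2\eta}{\alpha}\le1+\frac\eps2+\frac{120d^3\eta}{\eps}\le1+\eps .
\]

\emph{Step 4: The graph setting.}
Define
\[
\bC=\frac{\bR+2\alpha\bY}{a},\qquad\bK=\frac{\bP}{\alpha},\qquad \bM'=\begin{bmatrix}\bM&\bC\\\bC^\top&\bK\end{bmatrix}.
\]
The upper block of $\bM'\bDel'$ is $c\bY$, and $\bS=(\bR+2\alpha\bY)^\top\bDel+\bP$. The symmetry of $\bM$ gives $\bY^\top\bDel=\bDel^\top\bY-\bDel^\top\bR+\bR^\top\bDel$. So \eqref{eq:target} holds with $\beta=2\alpha$ and $\bF=c\bR^\top\bDel-2\alpha\bDel^\top\bR$.

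Since $\|\bY_j\|\le1+\eta$ and $\eta\le\alpha/30$, we have $\|\bC\|_F^2\le(9/4)^2\alpha d\le2\eps/3$. Also $\|\bK\|_F\le6d^{3/2}\eta/\alpha\le1/5$. The quadratic form of $|\bM'|$ at a unit vector $(\bx,\by)$ is thus at most
\[
\|\bx\|^2+2\|\bC\|_F\|\bx\|\|\by\|+\tfrac15\|\by\|^2\le\big(1+\tfrac54\|\bC\|_F^2\big)\|\bx\|^2+\|\by\|^2\le1+\eps
\]
in absolute value. Hence $\||\bM'|\|\le1+\eps$.
\end{proof}

\subsection{A Uniform Bound on the Gain}

For the rest of this section, assume that $\mu(\bW)\le1-\eps$, and put $\gamma=4/\eta$.

\begin{lemma}[Gain bound]\label{lem:gain}
Let $\bM\in\cS$, let $\bG$ be a gate, and let $\bE$ be any square matrix with $\|\bE\|\le\eta/4$. Suppose that
\begin{equation}\label{eq:linear}
\bDel=\bG\odot\big((\bM+\bE)\bDel\bW+\bX\big).
\end{equation}
\begin{enumerate}
\item[(a)] If $\bDel\ne0$, then some channel $j$ satisfies $0<\|\bDel_j\|\le\gamma\|\bX_j\|$.
\item[(b)] $\|\bDel\|_F\le L\|\bX\|_F$.
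\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may set $\bG_j=0$ whenever $\bDel_j=0$. If the claim fails, then $\|(\bG\odot\bX)_j\|\le\frac\eta4\|\bDel_j\|$ for all $j$. Put
\[
\bY=(\bM+\bE)\bDel,\qquad\bDel^\circ=\bDel-\bG\odot\bX=\bG\odot(\bY\bW).
\]
Then $\|\bDel^\circ_j\|\ge\frac12\|\bDel_j\|$, so $\bDel^\circ\neq0$. Since $\bG\ge\bG\odot\bG$, we have $\bDel^\circ\odot(\bY\bW)\ge\bDel^\circ\odot\bDel^\circ$. Column $j$ of $\bY-\bM\bDel^\circ=\bE\bDel+\bM(\bG\odot\bX)$ has norm at most $\frac\eta2\|\bDel_j\|\le\eta\|\bDel_j^\circ\|$. Lemmas~\ref{lem:hub} and~\ref{lem:realize} now give $\mu(\bW)\ge\frac1{1+\eps}>1-\eps$, a contradiction.

(b) We remove the channels one at a time. Write $\bDel=\bDel^{\rm in}+\bDel^{\rm out}$, where $\bDel^{\rm out}$ consists of the columns removed so far. Let $u=\|\bX\|_F+\|\bDel^{\rm out}\|_F$. After closing the gate on the removed columns, $\bDel^{\rm in}$ satisfies \eqref{eq:linear} with the input $\bX+(\bM+\bE)\bDel^{\rm out}\bW$, whose Frobenius norm is at most $2\kappa u$. If $\bDel^{\rm in}\ne0$, then by (a) it has a nonzero column of norm at most $2\kappa\gamma u$. Removing this column multiplies $u$ by at most $1+2\kappa\gamma\le9\kappa/\eta$. After at most $d$ steps, $\bDel^{\rm out}=\bDel$.
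\end{proof}

\subsection{Balancing the Channels}

The constant $L$ is exponential in $d$. We now show that one rescaling of the channels makes the gain polynomial on all hypergraphs at once. For a positive diagonal $\bLam$, write $\|\bZ\|_{\bLam}=\|\bZ\bLam^{-1}\|_F$.

\begin{lemma}[Balancing]\label{lem:balance}
There is $\bLam=\Diag(v_1,\dots,v_d)$ with $1\le v_j\le L^d$ and $\|\bLam\bW\bLam^{-1}\|\le8d\kappa\gamma$ such that $\|\bDel\|_{\bLam}\le d\gamma\|\bX\|_{\bLam}$ whenever $\bM\in\cS$, $\bG$ is a gate and $\bDel=\bG\odot(\bM\bDel\bW+\bX)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gain}(b), this square linear system has a unique solution for each $\bX$. Let $\Gamma_{i,j}\le L$ be the supremum of $\|\bDel_j\|$ over all $\bM$, all $\bG$, and all inputs of norm $1$ supported in channel $i$. By linearity, every solution satisfies $\|\bDel_j\|\le\sum_i\Gamma_{i,j}\|\bX_i\|$.

We claim that $\prod_{l=1}^k\Gamma_{i_l,i_{l+1}}\le\gamma^k$ for all $k\ge1$ and all distinct $i_1,\dots,i_k$, with indices taken modulo $k$. Otherwise there are $k$ systems with gains $g_l$ from channel $i_l$ to channel $i_{l+1}$ whose geometric mean $g$ exceeds $\gamma$. Scale their inputs to norms $x_l>0$ with $x_{l+1}=g_lx_l/g$, and take the direct sum. In the sum,
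\[
\|\bDel_{i_{l+1}}\|\ge g_lx_l=gx_{l+1}>\gamma\|\bX_{i_{l+1}}\|
\]
for each $l$, and $\bX_j=0$ for all other channels. This contradicts Lemma~\ref{lem:gain}(a).

Let $v_j$ be the largest product of the numbers $\Gamma_{i,i'}/\gamma$ along a walk in $[d]$ that ends at $j$, where the empty walk has product $1$. By the claim, only walks without repeated channels matter. Hence $1\le v_j\le L^d$ and $v_i\Gamma_{i,j}\le\gamma v_j$. It follows that $\|\bDel_j\|/v_j\le\gamma\sum_i\|\bX_i\|/v_i$, which gives $\|\bDel\|_{\bLam}\le d\gamma\|\bX\|_{\bLam}$.

To bound the weights, fix $i\ne j$. Take one node with the signed operator $m=1/(4\kappa)$, open only the gates $i$ and $j$, and give input $1$ to channel $i$. The response in channel $j$ is
\[
\frac{m\bW_{i,j}}{(1-m\bW_{i,i})(1-m\bW_{j,j})-m^2\bW_{i,j}\bW_{j,i}} .
\]
The denominator lies in $[1/2,2]$, so $|\bW_{i,j}|\le8\kappa\Gamma_{i,j}$. Therefore $v_i|\bW_{i,j}|/v_j\le8\kappa\gamma$. The same bound is clear for $i=j$, and the lemma follows.
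\end{proof}

\section{Locality and Depth Analysis}\label{app:locality}

We first record how a gain bound gives an explicit network. The lemma allows any $\bW_0$.

\begin{lemma}[Descent]\label{lem:descent}
Fix $\bM$, a slope-restricted $\phi$ and a norm $\|\cdot\|_{\bLam}$. Let $\cK^*$ be the adjoint of $\cK$ for the corresponding inner product. Suppose that $\cK$ has operator norm at most $k_0$, and that $\|\bDel\|_{\bLam}\le g_0\|\bX\|_{\bLam}$ whenever $\bDel=\bG\odot(\cK(\bDel)+\bX)$ for a gate $\bG$. Let $b\ge1+k_0\max\{1,g_0\}$. Then \eqref{eq:model} has a unique solution $\bZ^*$ for each $\bX$. With $\cR(\bU)=\bU-\cK(\phi(\bU))-\bX$, the iteration
\[
\bU^{(0)}=\bX,\qquad \bU^{(k+1)}=\bU^{(k)}-b^{-2}\minmod\big(\cR(\bU^{(k)}),\ \cR(\bU^{(k)})-\cK^*(\cR(\bU^{(k)}))\big)
\]
satisfies $\|\phi(\bU^{(T)})-\bZ^*\|_{\bLam}\le b^2e^{-T/(2b^4)}\|\phi(\bX)\|_{\bLam}$.
\end{lemma}

\begin{proof}
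All norms and inner products in this proof are those of $\bLam$. For a gate $\bG$, let $\cJ_{\bG}(\bU)=\bU-\cK(\bG\odot\bU)$. The matrix $\bDel=\bG\odot\bU$ satisfies $\bDel=\bG\odot(\cK(\bDel)+\cJ_{\bG}(\bU))$, so $\|\bU\|\le(1+k_0g_0)\|\cJ_{\bG}(\bU)\|$. Thus all singular values of $\cJ_{\bG}$ lie in $[1/b,b]$. Since $\phi$ is slope-restricted, for any $\bU,\bU'$ there is a gate with $\cR(\bU')-\cR(\bU)=\cJ_{\bG}(\bU'-\bU)$. In particular,
\begin{equation}\label{eq:lower}
\|\bU'-\bU\|\le b\,\|\cR(\bU')-\cR(\bU)\| .
\end{equation}

Let $\bR=\cR(\bU)$ and $\bV=\minmod(\bR,\bR-\cK^*(\bR))$. We have $\cJ_{\bG}^*(\bR)=\bR-\bG\odot\cK^*(\bR)$. As $\bG$ varies, each entry of this matrix ranges over an interval, and the corresponding entry of $\bV$ is the point of that interval closest to zero. So $\bV=\cJ_{\bG}^*(\bR)$ for one gate, which gives $\|\bV\|\ge\|\bR\|/b$. Also $\langle\cJ_{\bG}^*(\bR),\bV\rangle\ge\|\bV\|^2$ for every gate. Hence, for a suitable gate,
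\[
\|\cR(\bU-b^{-2}\bV)\|^2=\|\bR-b^{-2}\cJ_{\bG}(\bV)\|^2\le\|\bR\|^2-b^{-2}\|\bV\|^2\le(1-b^{-4})\|\bR\|^2 .
\]
By \eqref{eq:lower}, the iterates converge to a zero $\bU^*$ of $\cR$, and this zero is unique. Zeros of $\cR$ correspond bijectively to equilibria through $\bZ=\phi(\bU)$ and $\bU=\cK(\bZ)+\bX$. The error bound follows from \eqref{eq:lower} and $\|\cR(\bX)\|\le b\|\phi(\bX)\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\bLam$ from Lemma~\ref{lem:balance}. Lemma~\ref{lem:descent} applies with $k_0=8d\kappa\gamma$, $g_0=d\gamma$ and $b=9d^2\kappa\gamma^2=144d^2\kappa/\eta^2$. This proves universal well-posedness. The adjoint is $\cK^*(\bR)=\bM\bR\bW^\dagger$ with $\bW^\dagger=\bLam^{-2}\bW^\top\bLam^2$, so the iteration is \eqref{eq:explicit}. Since $\|\cdot\|_{\bLam}\le\|\cdot\|_F\le L^d\|\cdot\|_{\bLam}$, we obtain (iii).

Let $\bDel=\bZ^*(\bX)-\bZ^*(\bX')$. There is a gate with $\bDel=\bG\odot(\bM\bDel\bW+\bX-\bX')$, so Lemma~\ref{lem:gain}(b) gives (i).

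For (ii), let $\theta=\eta/5$, and let $\bOm$ be diagonal with $\bOm_{v,v}=\exp(\theta\min\{r,\dist(v,S)\})$. Put $\bE=\bOm\bM\bOm^{-1}-\bM$. The exponents at adjacent nodes differ by at most $\theta$, so $|\bE|\le(e^\theta-1)\bM$ and $\|\bE\|\le e^\theta-1\le\eta/4$. Since $\bOm(\bX-\bX')=\bX-\bX'$, we have
\[
\bOm\bDel=\bG\odot\big((\bM+\bE)\bOm\bDel\bW+\bX-\bX'\big).
\]
Lemma~\ref{lem:gain}(b) gives $e^{\theta r}\|\Pi_r\bDel\|_F\le\|\bOm\bDel\|_F\le L\|\bX-\bX'\|_F$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Theorem~\ref{thm:ill} gives $\mu(\bW)\le1$, and (a) follows by homogeneity.

For (b), a $\lambda$-witness remains a $\lambda'$-witness under small changes of $\bW$ when $\lambda'<\lambda$. So $\mu$ is lower semicontinuous, and $\{\mu=1\}$ is a Borel set. It meets each ray from the origin at most once, so it is null.

For (c), one direction is Theorem~\ref{thm:main}(i). Conversely, let $L'$ be a common Lipschitz constant, and choose $\tau>0$ with $\tau L'\|\bW\|<1$. The map $\bZ\mapsto\bZ^*(\bX+\tau\bM\bZ\bW)$ is a contraction, and its fixed points are exactly the equilibria for $(1+\tau)\bW$. Theorem~\ref{thm:ill} then gives $(1+\tau)\mu(\bW)\le1$.
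\end{proof}

\section{General Updates}\label{app:general}

When $\bW_0\ne0$, a hub that is active in only one channel may be impossible to sustain. We replace Lemma~\ref{lem:hub} by a qualitative statement about arbitrary cones. In this section, vectors are rows.

\begin{lemma}[Exact repair]\label{lem:repair}
Let $\cC\subseteq\R^{2q}$ be a closed cone, not necessarily convex, and let $\beta<1$. Consider a sequence of pairs $(\bS,\bU)$ of varying order, where $\bS$ is symmetric, $\||\bS|\|\le\beta$, $\bU$ has $q$ columns and $1\le\|\bU\|_F\le2$. Suppose that the sum of the squared distances from the rows of $[\bU,\bS\bU]$ to $\cC$ tends to zero. Then there are a symmetric $\bS'$ with $\||\bS'|\|\le1$ and a matrix $\bU'\ne0$ such that all rows of $[\bU',\bS'\bU']$ lie in $\cC$.
\end{lemma}

\begin{proof}
All limits are along the sequence. After passing to a subsequence, the $2q\times2q$ Gram matrix of $[\bU,\bS\bU]$ converges to a matrix $\bQ$ with $q\times q$ blocks $\bQ^{11},\bQ^{12},\bQ^{21},\bQ^{22}$. Here $\bQ^{11}\ne0$, the block $\bQ^{12}$ is symmetric, and $\bQ^{22}\preceq\bQ^{11}$. We will change $[\bU,\bS\bU]$ by $o(1)$ in Frobenius norm so that its rows lie in $\cC$ and its Gram matrix is exactly a positive multiple of $\bQ$.

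For a closed cone $\cC'$, let $\cQ(\cC')$ be the set of finite sums of matrices $\ba^\top\ba$ with $\ba\in\cC'$. This convex cone is closed, because its section of trace one is the convex hull of a compact set. First move each row to a nearest point of $\cC$. The limit of the Gram matrix is unchanged, so $\bQ\in\cQ(\cC)$. Let $\cF$ be the face of $\cQ(\cC)$ that contains $\bQ$ in its relative interior. Let $\cC_0=\{\ba\in\cC:\ba^\top\ba\in\cF\}$, which is a closed cone.

For $\theta>0$, let $\cC_\theta=\{\ba\in\cC:\dist(\ba,\cC_0)\ge\theta\|\ba\|\}$. Let $\bQ'$ be any limit point of the Gram matrix of the rows that lie in $\cC_\theta$. Then $\bQ'\in\cQ(\cC_\theta)$ and $\bQ-\bQ'\in\cQ(\cC)$. Write $\bQ'$ as a sum of terms $\ba^\top\ba$ with $\ba\in\cC_\theta$. Since $\cF$ is a face, each term belongs to $\cF$. Thus $\ba\in\cC_0\cap\cC_\theta=\{0\}$, and $\bQ'=0$. Every other row $\ba$ is within $\theta\|\ba\|$ of $\cC_0$. As $\theta$ is arbitrary, we can move all rows into $\cC_0$ at a cost of $o(1)$.

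The resulting Gram matrix $\widetilde\bQ$ lies in $\cF$ and tends to $\bQ$. Choose $\tau>0$ with $\tau\to0$ and $\|\bQ-\widetilde\bQ\|/\tau\to0$. Since $\bQ$ is in the relative interior of $\cF$, eventually
\[
(1+\tau)\bQ-\widetilde\bQ=\tau\big(\bQ+(\bQ-\widetilde\bQ)/\tau\big)\in\cF .
\]
This difference is the Gram matrix of finitely many rows in $\cC$, of total norm $o(1)$. Append these rows, and pad $\bS$ with zeros. We obtain $[\bU',\bV']$ with rows in $\cC$ and Gram matrix $(1+\tau)\bQ$, such that $\bR=\bV'-\bS\bU'$ tends to zero in Frobenius norm.

By the properties of $\bQ$, the matrix $\bU'^\top\bR$ is symmetric, and $\ker\bU'\subseteq\ker\bR$. Let $\bP$ be the pseudoinverse of $\bU'$. Then $\bR\bP\bU'=\bR$, and $\|\bP\|$ stays bounded because $\bU'^\top\bU'=(1+\tau)\bQ^{11}$. The matrix
\[
\bE=\bR\bP+(\bR\bP)^\top-\bP^\top\bU'^\top\bR\bP
\]
is symmetric and satisfies $\bE\bU'=\bR$. Also $\|\bE\|_F\le3\|\bP\|\|\bR\|_F\to0$. Far enough along the sequence, $\bS'=\bS+\bE$ satisfies $\||\bS'|\|\le1$ and $\bS'\bU'=\bV'$.
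\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We claim that there is $C_0\ge1$ such that $\|\bDel\|_F\le C_0\|\bX\|_F$ whenever $\bM\in\cM$, $\bG$ is a gate and
\[
\bDel=\bG\odot(s\bDel\bW_0+t\bM\bDel\bW+\bX).
\]
Otherwise there is a sequence of such systems with $\|\bDel\|_F=1$ and $\|\bX\|_F\to0$. Put $\bY=(t/s)\bM\bDel$ and
\[
\cC=\{(\bdel,\by):s\,\bdel\odot(\bdel\bW_0+\by\bW)\ge\bdel\odot\bdel\}.
\]
This cone is the zero set of the continuous, positively homogeneous function
\[
\nu(\bdel,\by)=\min_{\mathbf g\in[0,1]^d}\|\bdel-s\,\mathbf g\odot(\bdel\bW_0+\by\bW)\| .
\]
By compactness of the unit sphere, for each $\theta>0$ there is $c_\theta$ with $\dist(\ba,\cC)\le\theta\|\ba\|+c_\theta\nu(\ba)$ for all $\ba$. On each row of $[\bDel,\bY]$, the value of $\nu$ is at most the norm of the corresponding row of $\bX$. So the sum of the squared distances from these rows to $\cC$ tends to zero.

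In the graph setting, apply Lemma~\ref{lem:repair} with $\bS=(t/s)\bM$ and $\bU=\bDel$. It gives a $(1/s)$-witness for $(\bW_0,\bW)$ on an operator in $\cS$.

In the hypergraph setting, write $(t/s)\bM=\bN\bN^\top$ with $\||\bN|\|\le\sqrt{t/s}$. Apply the lemma to
\[
\bS=\begin{bmatrix}0&\bN\\\bN^\top&0\end{bmatrix},\qquad \bU=\begin{bmatrix}\bDel&0\\0&\bN^\top\bDel\end{bmatrix},
\]
with the cone $\{(\bdel,0,0,\by):(\bdel,\by)\in\cC\}\cup\{(0,\bh,\bh,0):\bh\in\R^d\}$. Split the rows of the resulting matrix into the two types, and collect their entries in $\bDel',\bY'$ and $\bH'$. Let $\bN'$ be the block of $\bS'$ with rows of the first type and columns of the second. Then $\||\bN'|\|\le1$, $\bH'=\bN'^\top\bDel'$ and $\bY'=\bN'\bH'$. Since $\bU'\ne0$, we have $\bDel'\ne0$. So $\bDel'$ is a $(1/s)$-witness on $\bN'\bN'^\top\in\cS$.

In both settings, Lemma~\ref{lem:realize} gives $\mu(\bW_0,\bW)\ge1/s>1$. By Theorem~\ref{thm:ill}, this contradicts the hypothesis, and the claim follows.

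Lemma~\ref{lem:descent} with $\bLam=\bI$ now gives well-posedness and the explicit network. Its adjoint step $\cK^*(\bR)=s\bR\bW_0^\top+t\bM\bR\bW^\top$ is one round of message passing. The claim also gives (i). Finally, let $\kappa=\max\{1,\|\bW\|\}$ and $\|\bE\|\le1/(2C_0\kappa)$. Moving $t\bE\bDel\bW$ into the input shows that the claim holds for $\bM+\bE$ with constant $2C_0$. The proof of Theorem~\ref{thm:main}(ii) then applies with $e^\theta=1+1/(2C_0\kappa)$.
\end{proof}

\section{Computing the Threshold}\label{app:compute}

\begin{lemma}[Witnesses of bounded order]\label{lem:small}
Let $\bW$ be arbitrary, let $\eps\in(0,1)$, and let $\eta$ be as in Theorem~\ref{thm:main}. Put $\theta=\eta/(4\sqrt{2d})$. If $\mu(\bW)>1$, then some operator in $\cS$ of order at most $n_0=\lceil(1+4/\theta)^{2d}\rceil+d$ has a $\frac1{1+\eps}$-witness.
\end{lemma}

\begin{proof}
Let $\bDel$ be a $1$-witness on $\bM$, and put $\bY=\bM\bDel$. Normalize the channels as in Step 1 of Lemma~\ref{lem:hub}, so that $\bA=[\bDel,\bY]$ has $\|\bA\|_F^2\le2d$. Partition the unit sphere into at most $(1+4/\theta)^{2d}$ cells of diameter at most $\theta$. Group the nonzero rows of $\bA$ by the cell that contains their direction.

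For each nonempty group $c$, let $\ba_c$ be the direction of one of its rows. Let $\bx_c\in\R^n$ list the norms of its rows, with zeros outside the group. Let $\bQ$ have the columns $\bx_c/\|\bx_c\|$, and let $\bA'=[\bDel',\bY']$ have the rows $\|\bx_c\|\ba_c$. Then $\|\bA-\bQ\bA'\|_F\le\theta\|\bA\|_F\le\eta/4$. The columns of $\bQ$ are nonnegative and orthonormal, so $\bM'=\bQ^\top\bM\bQ\in\cS$ and $\|\bDel'_j\|\ge1/2$. The matrix
\[
\bY'-\bM'\bDel'=\bQ^\top(\bQ\bY'-\bY)+\bQ^\top\bM(\bDel-\bQ\bDel')
\]
has Frobenius norm at most $\eta/2$. Each row of $\bA'$ is a multiple of a row of $\bA$. Hence \eqref{eq:approx} holds for $\bM',\bDel',\bY'$. Undo the normalization and apply Lemma~\ref{lem:hub}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compute}]
\emph{Upper bounds.} Let $\bDel$ be a $\lambda$-witness on $\bM$. Summing the witness inequality over column $j$ gives
\begin{equation}\label{eq:column}
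\lambda\|\bDel_j\|^2\le(\bDel^\top\bM\bDel\bW)_{j,j}.
\end{equation}
Summing over $j$ gives $\lambda\le\|\bW\|$. We also get $\lambda\|\bDel_j\|\le\sum_i\|\bDel_i\||\bW_{i,j}|$, so $\lambda\le\lambda_{\max}(|\bW|)$ by Perron--Frobenius theory. In the hypergraph setting, put $\bH=\bN^\top\bDel$. If $\lambda'>0$ and $\bW\bLam+\bLam\bW^\top\preceq2\lambda'\bLam$, then \eqref{eq:column} gives
\[
\lambda\tr(\bDel^\top\bDel\bLam)\le\tr(\bH^\top\bH\bW\bLam)\le\lambda'\tr(\bH^\top\bH\bLam)\le\lambda'\tr(\bDel^\top\bDel\bLam).
\]
Hence $\mu(\bW)\le\sigma(\bW)$.

\emph{Lower bound.} Let $0<\lambda<\sigma(\bW)$. The matrices $\bW\bLam+\bLam\bW^\top-2\lambda\bLam$, for positive diagonal $\bLam$, form a convex cone that contains no negative definite matrix. By separation, there is a nonzero $\bP=\bH^\top\bH$ with $(\bP\bW)_{j,j}\ge\lambda\bP_{j,j}$ for all $j$. Let row $j$ of $\bN$ be $\bH_j^\top/(\sqrt d\,\|\bH_j\|)$, or zero if $\bH_j=0$. Then $\||\bN|\|\le\|\bN\|_F\le1$. For $\bDel=\Diag(\|\bH_1\|,\dots,\|\bH_d\|)$, we have $\bN^\top\bDel=\bH/\sqrt d$, and so
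\[
\bDel_{j,j}(\bN\bN^\top\bDel\bW)_{j,j}=\tfrac1d(\bP\bW)_{j,j}\ge\tfrac\lambda d\bDel_{j,j}^2 .
\]
Thus $\bDel$ is a $(\lambda/d)$-witness, and Lemma~\ref{lem:realize} gives $\sigma(\bW)\le d\,\mu(\bW)$.

\emph{Computability.} Fix rational $\lambda>0$ and $\eps\in(0,1)$, and take $n_0$ from Lemma~\ref{lem:small} for $\bW/\lambda$. Ask whether $\bW/\lambda$ has a $\frac1{1+\eps}$-witness on an operator in $\cS$ of order at most $n_0$. In the hypergraph setting, Carath\'eodory's theorem lets us reduce $\bN$ to at most $n_0(n_0+1)$ rescaled columns while preserving both $\bN\bN^\top$ and $|\bN||\bN|^\top$. The question is therefore a first-order sentence over the ordered field of reals, and such sentences are decidable~\citep{tarski1951}. A positive answer gives $\mu(\bW)\ge\lambda/(1+\eps)$ by Lemma~\ref{lem:realize}. A negative answer gives $\mu(\bW)\le\lambda$ by Lemma~\ref{lem:small}. Since $0\le\mu(\bW)\le\|\bW\|$, finitely many such tests determine $\mu(\bW)$ to any given accuracy.
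\end{proof}

\end{document}
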